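\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\vm}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Feedback does not lower the rate--distortion limit of thresholding 1-bit compressed sensing with Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In thresholding 1-bit compressed sensing, adapting the thresholds to earlier outputs is known to save measurements. We ask whether it also saves stored bits. The signal has $N$ i.i.d.\ entries whose law has finite variance and an absolutely continuous component. The matrix is Gaussian, the number of measurements may be any constant multiple of $N$, and the outputs are stored losslessly. We prove that the infimum of the rates achieving mean squared error $D$ is $I(\gamma)+\sigma^2\gamma/2$ nats per entry. Here $\sigma^2\ge0$ is the variance of Gaussian measurement noise, and $\gamma$ and $I(\gamma)$ are the signal-to-noise ratio and mutual information of the scalar Gaussian channel with minimum error $D$. Our main result is the lower bound. It holds for every adaptive strategy, even one that knows the whole matrix and selects its rows from a pool of size $e^{o(N)}$. One fixed threshold with strongly biased outputs approaches the bound. For $\sigma>0$, the bound extends to all interactive scalar quantization, and to all encoders whose cells can each be specified by $o(N^2)$ bits. The condition on the pool is sharp: for $\sigma=0$, exponentially large pools approach Shannon's rate--distortion function, which is strictly smaller unless the signal is Gaussian.
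\end{abstract}

\section{Introduction}

Compressed sensing (CS) recovers a structured signal $\vm{x}^0\in\R^N$ from linear measurements $\vm{\Phi x}^0$ \cite{CRT,Donoho}. A digital device has to quantize these measurements, and the simplest quantizer is a comparator. This leads to 1-bit CS \cite{BB} and to its thresholding version
\begin{equation}
\vm{y}=\mathrm{sign}(\vm{\Phi x}^0+\vm{\lambda}),
\end{equation}
in which the thresholds $\vm\lambda=(\lambda_\mu)$ make the scale of the signal observable \cite{KSW}.

Xu and Kabashima \cite{XK} asked how the thresholds should be chosen. Their replica analysis of $l_1$ reconstruction indicates that a well-tuned constant is better than Gaussian random thresholds, and that the best constant produces noticeably biased outputs. They proposed tuning the threshold through this bias. Much more elaborate feedback is possible. Thresholds can be centered on a running estimate \cite{Kamilov,Fang}, and the error then can decay exponentially in the number of measurements \cite{BFNPW}. Without feedback, it decays only polynomially \cite{JLBB}.

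This comparison charges one bit for every measurement. However, biased or predictable outputs take much less space to store, and saving storage is one of the motivations for 1-bit CS. We therefore pose the question of \cite{XK} with the cost measured in stored bits, and we answer it for Gaussian matrices. When the measurement ratio is free, \emph{no adaptive strategy has a better rate--distortion limit than one fixed threshold}. The limit has a single-letter expression for every i.i.d.\ signal with finite variance and an absolutely continuous component, including the sparse Bernoulli--Gaussian signals of \cite{XK}.

The rate--distortion performance of quantized CS has been studied for particular quantizers and codebooks \cite{GFR,KREG} and for random tessellations \cite{BO}. The closest rigorous result is the replica formula of Barbier et al.\ \cite{Barbier}, which gives the output entropy and the optimal error of a fixed memoryless quantizer. It does not cover quantizers that depend on the matrix or on earlier outputs. Lower bounds for interactive distributed estimation are known up to constant factors \cite{ZDJW,BGMNW}. Sharp constants are known in certain jointly Gaussian problems \cite{Oohama,HLPS,BarnesOzgur}; for a Gaussian signal, our expression coincides with Oohama's formula for the CEO problem. The difficulty here lies with non-Gaussian signals. Their limit is strictly above Shannon's bound even without noise, so the proof has to exploit the randomness of the matrix against a strategy that has seen that matrix. We know of no earlier sharp bound of this kind.

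The matching construction is the easier half, and it combines familiar ideas: the efficiency of large thresholds at low rates \cite{MN}, successive refinement by extreme correlations \cite{VST,NW}, and linear back-projection \cite{PVY}.

Section 2 defines the problem. Section 3 explains the method and states the results. Section 4 gives the coding algorithm for a fixed threshold, and Section 5 concludes. The remaining proofs are in the appendices.

\section{Problem set up}

The entries of $\vm x^0$ are independent copies of $X\sim P$. Throughout, we assume that
\begin{equation}\label{prior}
Q=\E X^2<\infty,\qquad P\text{ has a nonzero absolutely continuous component}.
\end{equation}
The main example is $P=(1-\rho)\delta_0+\rho\,\mathcal N(0,\sigma_0^2)$ with $0<\rho\le1$. The $L\times N$ matrix $\vm\Phi$ has independent $\mathcal N(0,1/N)$ entries. Its rows $\vm a_\mu$ form a \emph{pool} of available measurements
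\begin{equation}
z_\mu=\vm a_\mu\cdot\vm x^0+\sigma n_\mu\qquad(\mu=1,\dots,L),
\end{equation}
where the $n_\mu$ are independent standard Gaussian variables and $\sigma\ge0$. The signal, matrix and noise are independent.

A \emph{thresholding strategy} makes at most $M\le\alpha N$ steps. At each step it chooses an unused row $\mu$ and a threshold $\lambda_\mu$, and observes $\mathrm{sign}(z_\mu+\lambda_\mu)$. Both choices may depend in any measurable way on $P$, $\sigma$, the entire matrix, the earlier outputs, and a random seed shared with the decoder. The model of \cite{XK} has $L=M$ and $\sigma=0$.

A \emph{scalar protocol} is more general. At each of finitely many steps it chooses a row $\mu$ and a Borel set, and learns whether $z_\mu$ lies in that set. Rows may be revisited, provided that at most $\alpha N$ distinct rows are used. This includes adaptive multi-bit quantizers and interactive communication among sensors that hold one measurement each.

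A \emph{storage scheme of rate $R$} is a list of at most $e^{NR}$ output sequences, with a reconstruction $\hat{\vm x}$ for each. It may depend on the matrix and the seed, so ideal entropy coding is allowed. It \emph{succeeds at distortion $D$} if the observed sequence is on the list and $|\hat{\vm x}-\vm x^0|^2\le ND$. Thus all loss of information takes place in the quantizer. If the outputs could be decoded and the estimate quantized afresh, the problem would reduce to ordinary source coding.

For a standard Gaussian $Z$ independent of $X$, put
\[
I(\gamma)=I(X;\sqrt\gamma X+Z),\qquad \mmse(\gamma)=\E\,\mathrm{Var}(X\mid\sqrt\gamma X+Z).
\]
The function $\mmse$ decreases continuously and strictly from $\mathrm{Var}\,X$ to $0$, and $I'=\mmse/2$ \cite{GSV}. We fix $0<D<\mathrm{Var}\,X$ and define $\gamma_D$ by $\mmse(\gamma_D)=D$. We write $\varphi$ for the standard Gaussian density, $H(x)=\int_x^\infty\varphi$ for its tail, and $h_2$ for the binary entropy. Logarithms are natural.

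\section{Analysis}

\subsection{Method}

A strategy may contain exponentially many thresholds, all tailored to the matrix. A single output sequence, however, involves only $O(N)$ of them. We base the lower bound on this fact alone, through the following definitions.

A \emph{cell} is a pair $(S,q)$, where $S\subset\{1,\dots,L\}$, $|S|\le\alpha N$, and $q:\R^S\to[0,1]$ is measurable. A \emph{catalogue} $\mathcal A_N$ is a finite set of cells, fixed before $\vm\Phi$ is drawn. A \emph{code of rate $R$} assigns to each $\vm\Phi$ at most $e^{NR}$ cells $(S_c,q_c)\in\mathcal A_N$ and points $\hat{\vm x}_c\in\R^N$, such that
\begin{equation}\label{partition}
\sum_c q_c(\vm z_{S_c})\le1\qquad\text{for all }\vm z\in\R^L.
\end{equation}
The encoder outputs $c$ with probability $q_c(\vm z_{S_c})$. We measure its success by
\begin{equation}
s(\vm\Phi)=\sum_c\E\Big[q_c(\vm z_{S_c})\,\mathbf 1\big\{|\vm x^0-\hat{\vm x}_c|^2\le ND,\ |\vm x^0|^2\le(Q+1)N\big\}\,\Big|\,\vm\Phi\Big].
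\end{equation}

The proof is a cavity argument \cite{Mezard}. Normally one removes a column of $\vm\Phi$ and uses its independence from the rest of the system. Here that independence fails, since the cell was chosen after seeing $\vm\Phi$. We instead draw a sample $\vm x^*$ from the posterior of one cell, reveal $\vm\Phi_S\vm x^*$, and expose the columns in random order. The system in which the unexposed coordinates are pinned at $\vm x^*$ is determined by what has been revealed. If $\ln|\mathcal A_N|=o(N^2)$, the next column is close to a fresh Gaussian vector.

It follows that the conditional law of one entry has the form $P(d\xi)e^{h\xi-\gamma\xi^2/2}/Z(h,\gamma)$. We do not compute the distribution of the field $h$. These conditional laws must average back to $P$, and this forces $h$ to be the output of a scalar Gaussian channel.

\subsection{Resulting bounds}

Define
\begin{equation}\label{Rstar}
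R_\sigma(D)=I(\gamma_D)+\frac{\sigma^2\gamma_D}{2}.
\end{equation}

\begin{theorem}\label{main}
Assume (\ref{prior}), and let $\sigma\ge0$ and $0<D<\mathrm{Var}\,X$.
\begin{itemize}
\item[(a)] Let $R<R_\sigma(D)$, $\alpha<\infty$ and $\ln L=o(N)$. For every sequence of thresholding strategies and storage schemes of rate $R$, the probability of success at distortion $D$ tends to $0$. If $\sigma>0$, the same holds for all scalar protocols.
\item[(b)] Let $R>R_\sigma(D)$. There are constants $\alpha$ and $\lambda$ such that, with $L=M=\lfloor\alpha N\rfloor$ and $\lambda_\mu=\lambda$ for all $\mu$, a storage scheme of rate $R$ succeeds at distortion $D$ with probability tending to $1$.
\end{itemize}
\end{theorem}

Part (b) is proved in Section 4. Part (a) is derived in Appendix B from the next theorem, which is proved in Appendix A.

\begin{theorem}\label{general}
Assume (\ref{prior}), and let $\sigma_*\ge0$, $\alpha<\infty$, $0<D<\mathrm{Var}\,X$ and $R<R_{\sigma_*}(D)$. There is $\varepsilon\in(0,1)$, depending only on $P,R,D,\alpha,\sigma_*$, with the following property. For every fixed $\sigma>0$ with $\sigma\ge\sigma_*$, and every sequence of codes of rate $R$ from catalogues with $\ln|\mathcal A_N|=o(N^2)$,
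\[
\Pr\big\{s(\vm\Phi)\ge e^{-\varepsilon N}\big\}\to0 .
\]
\end{theorem}

The exponent $\varepsilon$ is uniform in $\sigma$. This is what allows us to treat noiseless measurements in Theorem \ref{main}.

\subsection{Consequences and observations}

Theorem \ref{general} is not restricted to scalar operations. For $\sigma>0$, it covers every vector quantizer of $\alpha N$ measurements that has $e^{O(N)}$ outputs and is designed from $o(N^2)$ bits of information about $\vm\Phi$. The $\Sigma\Delta$ schemes discussed in \cite{XK} are examples. None of these has a better limit than a fixed comparator.

Let $R_{\rm Sh}(D)$ be Shannon's rate--distortion function of $P$. For Gaussian $P$, it equals $R_0(D)=\frac12\ln(\mathrm{Var}\,X/D)$. In all other cases Theorem \ref{main} describes a further loss, which an exponentially large pool can remove.

\begin{proposition}\label{sharp}
Assume (\ref{prior}) and $\sigma=0$. If $P$ is not Gaussian, then $R_{\rm Sh}(D)<R_0(D)$. For every $R>R_{\rm Sh}(D)$ there are constants $\alpha$ and $C$ such that, if $L\ge e^{CN}$, some thresholding strategy with storage rate $R$ succeeds at distortion $D$ with probability tending to $1$.
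\end{proposition}

Hence the condition $\ln L=o(N)$ cannot be relaxed to $\ln L=O(N)$. We can also separate the two strategies compared in \cite{XK}, under our criterion of stored bits.

\begin{proposition}\label{random}
Assume (\ref{prior}), $\E|X|^3<\infty$ and $\sigma=0$. Let $L=M$ and $M/N\to\alpha\in(0,\infty)$, and use all rows with independent $\mathcal N(0,\sigma_\lambda^2)$ thresholds known to the decoder, where $\sigma_\lambda\ge0$. If storage of rate $R$ succeeds at distortion $D$ with probability tending to $1$, then
\[
R\ \ge\ \inf_{\gamma\ge\gamma_D}\Big\{I(\gamma)+\frac\gamma2\,\mmse(\gamma)\Big\}\ >\ R_0(D).
\]
\end{proposition}

The gap is uniform in $\alpha$ and $\sigma_\lambda$. For Bernoulli--Gaussian signals, revealing the support gives $\mmse(\gamma)\ge\rho\sigma_0^2/(1+\gamma\sigma_0^2)$. As $D\to0$, Gaussian thresholds therefore cost at least $1/2-o(1)$ extra nats per nonzero entry. Both propositions are proved in Appendix C.

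\section{Coding algorithm for a fixed threshold}

We prove Theorem \ref{main}(b). Choose $\gamma>\gamma_D$ with $I(\gamma)+\sigma^2\gamma/2<R$. For a large constant $\tau$, set
\[
Q_\sigma=Q+\sigma^2,\qquad \lambda=\tau\sqrt{Q_\sigma},\qquad p=H(\tau),\qquad \alpha=\frac{\gamma Q_\sigma\,p(1-p)}{\varphi(\tau)^2}.
\]
Since $\varphi(\tau)\ge\tau p$, we have $\alpha p\le\gamma Q_\sigma/\tau^2$. Let $b_\mu=\mathbf 1\{y_\mu=-1\}$, and split the rows into $K$ blocks of equal size, up to rounding.

\paragraph{Estimation.}
Let $\vm s^j=\sum(p-b_\mu)\vm a_\mu$, where the sum runs over the first $j$ blocks. Given $\vm x^0$, the components of the rows orthogonal to $\vm x^0$ are independent of the outputs. Hence $\vm s^j=A\vm x^0+B\vm g^\perp$, where $\vm g^\perp$ is a standard Gaussian vector projected orthogonally to $\vm x^0$. The law of large numbers gives
\[
A\to\frac{j\alpha}{K}\frac{\varphi(\tau)}{\sqrt{Q_\sigma}},\qquad B^2\to\frac{j\alpha}{K}\,p(1-p).
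\]
In the limit this is a Gaussian channel with signal-to-noise ratio $j\gamma/K$.

Given $\delta>0$, choose a bounded Lipschitz estimator $f_j$ for this scalar channel, with error $v_j\le\mmse(j\gamma/K)+\delta$. After optimal rescaling, we may assume $\E Xf_j=\E f_j^2=Q-v_j$. Apply $f_j$ entrywise to $\vm s^j$ to get $\hat{\vm x}^j$. Both $\hat{\vm x}^j\cdot\vm x^0/N$ and $|\hat{\vm x}^j|^2/N$ tend to $Q-v_j$ in probability. The decoder outputs $\hat{\vm x}^K$, whose error $v_K$ is below $D$ for small $\delta$.

\paragraph{Storage.}
For a row in block $j+1$, assign to the event $b_\mu=1$ the probability
\[
H\big((\vm a_\mu\cdot\hat{\vm x}^j+\lambda)/\sqrt{v_j+\sigma^2}\big).
\]
Given $\vm\Phi$, these predictions define a probability distribution $e^{-\ell(\vm y)}$ on output sequences. Thus the list $\{\vm y:\ell(\vm y)\le NR\}$ has at most $e^{NR}$ members. The rows in block $j+1$ are independent of $(\vm x^0,\hat{\vm x}^j)$, so in probability
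\[
\frac{\ell(\vm y)}N\to\frac\alpha K\sum_{j=0}^{K-1}\E\,h_2\big(H(U_j)\big),\qquad U_j=\frac{\tau-\omega_j}{\sqrt{r_j}},\qquad r_j=\frac{v_j+\sigma^2}{Q_\sigma},
\]
where $\omega_j\sim\mathcal N(0,1-r_j)$.

To bound a term, drop the index and write $\omega=(1-r)Z+\sqrt{r(1-r)}Z'$, with $Z,Z'$ independent standard Gaussians. Then $H(U)=\Pr(Z>\tau\mid\omega)$, and on $\{Z>\tau\}$ we have $U\le\tau\sqrt r-\sqrt{1-r}\,Z'$. Using $H(u)\ge\varphi(u)/(1+|u|)$ and $-(1-x)\ln(1-x)\le x$, we obtain
\[
\E\,h_2(H(U))\le p\,\E\big[-\ln H(U)\mid Z>\tau\big]+p\le p\Big(\frac{\tau^2r}{2}+\ln(2+\tau)+3\Big).
\]
The limit of $\ell(\vm y)/N$ is therefore at most
\begin{equation}\label{ach}
\frac{\gamma}{2K}\sum_{j=0}^{K-1}(v_j+\sigma^2)+\gamma Q_\sigma\frac{\ln(2+\tau)+3}{\tau^2}.
\end{equation}
Since $I'=\mmse/2$, the first term tends to $I(\gamma)+\sigma^2\gamma/2$ as $K\to\infty$ and $\delta\to0$. So (\ref{ach}) is below $R$ for suitable $K,\delta,\tau$. \qed

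\paragraph{Learning the threshold.}
The comparator can be set from the output frequency, as suggested in \cite{XK}. Spend $\lfloor\sqrt N\rfloor$ preliminary measurements at threshold $1$, let $f$ be the frequency of $-1$, and use $\tau/H^{-1}(f)$ afterwards. This is the norm estimator of \cite{KSW}. The resulting threshold converges in probability to $\lambda$, is independent of the remaining rows, and costs $o(N)$ bits. The proof above therefore still applies.

\section{Conclusion}

For signals satisfying (\ref{prior}), we determined the rate--distortion limit of Gaussian thresholding 1-bit CS with $O(N)$ measurements and lossless storage of the outputs. Feedback, knowledge of the matrix, and selection from a subexponential pool leave the limit (\ref{Rstar}) unchanged. A fixed threshold approaches it as the frequency of positive outputs tends to one.

The price of this simplicity is a large number of measurements. At fixed $D$, the excess rate in (\ref{ach}) is of order $\ln\ln\alpha/\ln\alpha$. Our results do not say that feedback is useless at a prescribed $\alpha$, and they do not address the $l_1$ decoder of \cite{XK}. Discrete priors, and repeated queries of a noiseless measurement, are also outside our proof.

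\appendix

\section{Proof of Theorem \ref{general}}

We may assume $\alpha\ge1$. Suppose that no $\varepsilon$ works. Fix a small $\eta>0$, and put $t=\eta^3$ and $\varepsilon=\eta^4/2$. Then there are an admissible $\sigma$, a sequence of codes, and $p_0>0$ such that the event $\mathcal E=\{s(\vm\Phi)\ge e^{-\varepsilon N}\}$ has probability at least $p_0$ for infinitely many $N$.

In A.1--A.4, $N$ tends to infinity along these values, with $\eta$ and $\sigma$ fixed. Constants $C$ depend only on $P,R,D,\alpha,\sigma_*$. The symbols $O_P$ and $o_P$ denote orders in probability and may depend on $\eta$ and $\sigma$.

\subsection{Selection of one cell}

Discard the cells with $|\hat{\vm x}_c|>(\sqrt D+\sqrt{Q+1})\sqrt N$, which do not contribute to $s(\vm\Phi)$. Round the remaining $\hat{\vm x}_c$ to $N^{-1}\mathbb Z^N$. The \emph{label} $(S_c,q_c,\hat{\vm x}_c)$ now belongs to a fixed set $\mathcal T$ with $\ln|\mathcal T|=o(N^2)$.

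Let $B_S=P^{\otimes N}\otimes\mathcal N(0,\Id_S)$, and define
\[
m_c(d\vm x,d\vm n)=q_c(\vm\Phi_{S_c}\vm x+\sigma\vm n)\,e^{-t|\vm x-\hat{\vm x}_c|^2}B_{S_c}(d\vm x,d\vm n).
\]
On $\mathcal E$, the total mass of these measures is at least $e^{-(\varepsilon+tD)N-o(N)}$. Call $(\vm x,\vm n)$ \emph{typical} for $c$ if
\begin{equation}\label{typical}
|\vm x-\hat{\vm x}_c|^2\le N(D+\eta),\qquad d_{\rm K}\Big(\frac1N\sum_i\delta_{x_i},P\Big)\le\eta,\qquad|\vm n|^2\ge|S_c|-\eta N,
\end{equation}
where $d_{\rm K}$ is the Kolmogorov distance.

We bound the mass violating each condition, summed over $c$. By (\ref{partition}), it is at most $e^{-t(D+\eta)N}$ for the first. By (\ref{partition}) and the Dvoretzky--Kiefer--Wolfowitz inequality, it is at most $2e^{-2\eta^2N}$ for the second. Where the third fails, the density of $\mathcal N(0,\Id)$ with respect to $\mathcal N(0,\Id/(1+\theta))$ is
\[
(1+\theta)^{-|S_c|/2}e^{\theta|\vm n|^2/2}\le e^{\alpha N\theta^2/4-\theta\eta N/2}.
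\]
Taking $\theta=\eta/\alpha$ and applying (\ref{partition}) under the modified noise gives the bound $e^{-\eta^2N/(4\alpha)}$.

For small $\eta$, the atypical share of the total mass is therefore at most some $\delta_N\to0$. Cells whose own atypical share exceeds $4\delta_N$ carry at most a quarter of the total mass. The same holds for cells whose mass is below a fraction $e^{-NR}/4$ of the total. Select the first cell of neither kind. Write $T=(S,q,\hat{\vm x})$ for its label and $G$ for its normalized measure. For large $N$, uniformly on $\mathcal E$,
\begin{equation}\label{G}
\frac{dG}{dB_S}\le e^{(R+\eta)N},\qquad G(\text{typical})\to1 .
\end{equation}

\subsection{The cavity measure}

Draw $\vm\Phi$ conditionally on $\mathcal E$, and then $(\vm x^*,\vm n^*)\sim G$. The density bound and Jensen's inequality for $e^{|\vm n^*|^2/4}$ give $\E|\vm n^*|^2\le CN$.

Independently, draw a uniform ordering $(j_1,\dots,j_N)$ of the coordinates, a uniform $k\in\{1,\dots,N\}$, a uniform $u\in[\eta,2\eta]$, and a standard Gaussian $\vm g\in\R^S$. Put
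\[
j=j_k,\qquad J=\{j_k,\dots,j_N\},\qquad \vm Y=u\vm n^*+\sqrt u\,\vm g,\qquad\kappa=1+u.
\]
Let $\mathcal G$ be generated by $\vm\Phi$, the ordering, $k,u,\vm Y$ and $\vm x^*_{J\setminus\{j\}}$. Let $\pi$ be the conditional law of $x_j^*$ given $\mathcal G$.

The \emph{cavity measure} $\langle\cdot\rangle$ is the conditional law of $(\vm x^*_{J^c},\vm n^*)$ given $\mathcal G$ and $x_j^*$. Writing $\vm\phi_i$ for the columns of $\vm\Phi_S$, it is proportional to
\begin{equation}\label{cavity}
q\Big(\sum_{i\notin J}x_i\vm\phi_i+\vm V+\sigma\vm n\Big)e^{\vm Y\cdot\vm n-\kappa|\vm n|^2/2}\,d\vm n\prod_{i\notin J}e^{-t(x_i-\hat x_i)^2}P(dx_i),
\end{equation}
where $\vm V=\sum_{i\in J}x^*_i\vm\phi_i$. Let $\bar{\vm n}$ and $\Sigma$ be the mean and covariance of $\vm n$ under this measure, and define
\begin{equation}\label{gamma}
\Delta=\frac{\Tr\Sigma}{\sigma^2N},\qquad\gamma=2t+\frac{\kappa|S|}{\sigma^2N}-\kappa^2\Delta .
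\end{equation}

\paragraph{The rate.}
Observing $\vm Y$ supplies at most $\eta\,\E|\vm n^*|^2\le C\eta N$ nats. By (\ref{G}), the law of $(\vm x^*,\vm n^*)$ given $(\vm\Phi,u,\vm Y)$ thus has expected relative entropy at most $(R+C\eta)N$ with respect to $B_S$.

Split this by the chain rule. The $\vm x$ part equals $N\,\E\KL(\pi\|P)$. The relative entropy of a law with respect to the standard Gaussian is at least half its squared mean. By Jensen's inequality, the conditional $\vm n$ part is therefore at least $\E|\bar{\vm n}|^2/2$. Also, since $\kappa\le\kappa^2$,
\[
\sigma^2(\gamma-2t)_+\le\frac{\kappa^2}{N}\Big(|\bar{\vm n}|^2+\big\langle(|S|-|\vm n|^2)_+\big\rangle\Big).
\]
Using $\sigma\ge\sigma_*$ and the third condition in (\ref{typical}), we obtain for large $N$
\begin{equation}\label{rate}
\E\KL(\pi\|P)+\frac{\sigma_*^2}2\,\E\gamma_+\le R+C\eta .
\end{equation}
In particular, the law of $x^*_j$ has bounded relative entropy with respect to $P$, so $x^*_j=O_P(1)$.

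\paragraph{Typicality given $\gamma$.}
Let $\mathcal K$ be generated by $\vm\Phi,\vm x^*,u,\vm Y$ and the unordered set $J$. Then $\gamma$ is $\mathcal K$-measurable, and given $\mathcal K$ the index $j$ is uniform on $J$. Moreover, $J$ is a uniform subset independent of $(\vm\Phi,\vm x^*)$, and $N/|J|=O_P(1)$. By (\ref{typical}) and (\ref{G}), with probability tending to one,
\begin{equation}\label{cond}
d_{\rm K}\big(\mathrm{Law}(x_j^*\mid\mathcal K),P\big)\le2\eta,\qquad\E\big[\min\{(x^*_j-\hat x_j)^2,1/\eta\}\mid\mathcal K\big]\le D+2\eta .
\end{equation}
Since $P\ne\delta_0$ and $\eta$ is small, the first bound also gives $N/|\vm x^*_J|^2=O_P(1)$.

\paragraph{Concentration.}
We use the stochastic localization identity \cite{Eldan,EAM}: the posterior covariance under the observation $\vm Y$ satisfies $\frac{d}{du}\E\Sigma=-\E\Sigma^2$. It holds conditionally on $\vm\Phi$, the ordering and $k$. The estimator $\vm Y/u$ shows that $\E\Sigma\preceq\Id/u$. Averaging over $u\in[\eta,2\eta]$ gives $\E\Sigma^2\preceq\Id/\eta^2$ under the same conditioning. Hence
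\begin{equation}\label{loc}
\Tr\Sigma^2=O_P(N),\qquad|\Sigma\vm\phi_j|=O_P(|\vm\phi_j|).
\end{equation}
Next, $(|\vm Y|^2-u|S|)/u^2$ estimates $|\vm n^*|^2$ with mean squared error $O(N)$. The cavity variance of $|\vm n|^2$ is therefore $O_P(N)$. That of $\bar{\vm n}\cdot\vm n$ is at most $|\bar{\vm n}|^2(\Tr\Sigma^2)^{1/2}=O_P(N^{3/2})$. Writing $\tilde{\vm n}=\vm n-\bar{\vm n}$ and using superscripts for independent replicas, we conclude that
\begin{equation}\label{shell}
\big\langle(|\tilde{\vm n}|^2-\Tr\Sigma)^2\big\rangle=o_P(N^2),\qquad\big\langle(\tilde{\vm n}^1\cdot\tilde{\vm n}^2)^2\big\rangle=\Tr\Sigma^2=o_P(N^2).
\end{equation}

\subsection{The cavity field is Gaussian}

Let $\mathcal H$ be generated by the ordering, $k,u,\vm g,T,\vm x^*,\vm n^*$, the vector $\vm\Phi_S\vm x^*$, and the columns $\vm\phi_i$ with $i\notin J$. Then $\vm V$ is $\mathcal H$-measurable, and so is the cavity measure (\ref{cavity}).

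We compare our probability law with a reference law. Under the reference law, $T$ is uniform on $\mathcal T$, $\vm\Phi$ is an independent Gaussian matrix, and $(\vm x^*,\vm n^*)\sim B_S$. The auxiliary variables are drawn as before. The density of our law with respect to the reference law is at most
\begin{equation}\label{density}
p_0^{-1}|\mathcal T|\,e^{(R+\eta)N}=e^{o(N^2)}.
\end{equation}
For each $\delta>0$, the operator norm $\|\vm\Phi_S\|$ exceeds $\delta\sqrt N$ with reference probability $e^{-\Omega(N^2)}$. Hence $\|\vm\Phi_S\|^2=o_P(N)$ under our law.

Under the reference law, the conditional distribution of $\vm\phi_j$ given $\mathcal H$ is
\begin{equation}\label{bridge}
\mathcal N\Big(\frac{x_j^*\vm V}{|\vm x^*_J|^2},\ \Big(1-\frac{(x^*_j)^2}{|\vm x^*_J|^2}\Big)\frac{\Id}{N}\Big),
\end{equation}
where the fractions are read as zero if $\vm x_J^*=0$. Under our law, the squared norm of this mean is at most $(x_j^*)^2\|\vm\Phi_S\|^2/|\vm x_J^*|^2=o_P(1)$, and the variance factor is $1-o_P(1)$. So (\ref{bridge}) is within $o_P(1)$ of $\mathcal N(0,\Id/N)$ in the Wasserstein distance $W_2$.

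Now apply the chain rule for relative entropy to the columns $\vm\phi_{j_1},\dots,\vm\phi_{j_N}$, and average over $k$. By (\ref{density}), the true conditional law of $\vm\phi_j$ given $\mathcal H$ has expected relative entropy $o(N)$ with respect to (\ref{bridge}). Talagrand's inequality \cite{Talagrand} states that $W_2^2\le2\KL/N$ when the reference is a Gaussian law with covariance at most $\Id/N$.

Put $\vm v=\vm\phi_j/\sigma$. On an enlarged space we can therefore find $\vm v'$, with conditional law $\mathcal N(0,\Id/(\sigma^2N))$ given $\mathcal H$, such that
\begin{equation}\label{couple}
|\vm v-\vm v'|=o_P(1),\qquad\text{and hence}\qquad|\vm v|^2=\frac{|S|}{\sigma^2N}+o_P(1).
\end{equation}
By (\ref{loc}), both $|\Sigma\vm v|$ and $|\Sigma\vm v'|$ are $O_P(1)$. Consequently
\begin{equation}\label{swap}
\big\langle((\vm v-\vm v')\cdot\tilde{\vm n})^2\big\rangle\le|\vm v-\vm v'|\,\big(|\Sigma\vm v|+|\Sigma\vm v'|\big)=o_P(1).
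\end{equation}
For $\vm v'$, the usual calculation for random projections \cite{DF} applies. For real $\zeta$,
\begin{align*}
&\E\Big[\big|\langle e^{\mathrm i\zeta\vm v'\cdot\tilde{\vm n}}\rangle-e^{-\zeta^2\Delta/2}\big|^2\,\Big|\,\mathcal H\Big]\\
&\quad=\big\langle e^{-\zeta^2|\tilde{\vm n}^1-\tilde{\vm n}^2|^2/(2\sigma^2N)}\big\rangle-2e^{-\zeta^2\Delta/2}\big\langle e^{-\zeta^2|\tilde{\vm n}|^2/(2\sigma^2N)}\big\rangle+e^{-\zeta^2\Delta},
\end{align*}
which is $o_P(1)$ by (\ref{shell}). Also $\Delta=O_P(1)$. Together with (\ref{swap}), this shows that the cavity law $\nu$ of $\kappa\,\vm v\cdot\tilde{\vm n}$ is within $o_P(1)$ of $\mathcal N(0,\kappa^2\Delta)$ in the bounded Lipschitz distance.

\subsection{The conditional law of one entry}

Let $(\xi,\vm x_{J^c},\vm n)$ be a fresh sample from the conditional law of $(x_j^*,\vm x^*_{J^c},\vm n^*)$ given $\mathcal G$. Change variables to $\vm r=\vm n+(\xi-x_j^*)\vm v$. The argument of $q$ then no longer involves $\xi$, and it agrees with that in (\ref{cavity}) with $\vm r$ in place of $\vm n$. Expanding the Gaussian factor shows that $\xi$ and $W=\kappa\,\vm v\cdot(\vm r-\bar{\vm n})$ have joint law
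\begin{equation}\label{joint}
P(d\xi)\,e^{g_0(\xi)+(\xi-x_j^*)W}\,\nu(dW),
\end{equation}
where $g_0$ is a quadratic polynomial with $g_0''=-2t-\kappa|\vm v|^2$. The first marginal of (\ref{joint}) is $\pi$.

We have $W=\kappa\,\vm v\cdot(\vm n-\bar{\vm n})+\kappa(\xi-x_j^*)|\vm v|^2$. Given $\vm\Phi,j,u$, both $\vm v\cdot\vm n$ and $\vm v\cdot\bar{\vm n}$ differ from $\vm v\cdot\vm Y/u$ by at most $|\vm v|^2/u$ in mean square. Also $\xi$ has the same law as $x_j^*$. Hence $W=O_P(1)$.

Insert into (\ref{joint}) a piecewise linear cutoff $\chi_b(W)$, equal to $1$ on $[-b,b]$ and to $0$ outside $[-b-1,b+1]$. Let $N\to\infty$ and then $b\to\infty$. The lost mass tends to zero in probability. By A.3 and the tightness of $\Delta$ and $x_j^*$,
\[
\sup_{|\xi|\le1/\eta}\Big|e^{-\kappa^2\Delta(\xi-x_j^*)^2/2}\int\chi_b(W)e^{(\xi-x_j^*)W}\nu(dW)-1\Big|\to0
\]
in probability in the same limit. The truncated measure has mass at most one, so this multiplicative approximation is also an $L^1$ approximation. Finally, by (\ref{couple}), replacing $|\vm v|^2$ by $|S|/(\sigma^2N)$ in the coefficient of $\xi^2$ changes the exponent by $o_P(1)$ on this interval.

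Thus, with probability tending to one, there is a polynomial $g$ of degree at most two such that
\begin{equation}\label{quad}
g''=-\gamma,\qquad\int_{|\xi|\le1/\eta}\Big|\frac{d\pi}{dP}-e^{g}\Big|\,dP\le\eta .
\end{equation}

\subsection{Identification of the scalar channel}

Take a summable sequence of values of $\eta$. For each, choose $N$ so large that (\ref{rate}) holds, and that (\ref{cond}) and (\ref{quad}) hold with probability at least $1-\eta$.

Sublevel sets of $\KL(\cdot\|P)$ are weakly compact. The laws of $(\pi,x^*_j,\hat x_j,\gamma)$ are therefore tight, when the last two variables take values in $[-\infty,\infty]$. Pass to a subsequence and, by Skorokhod's representation, to an almost sure limit $(\pi,\xi^*,\hat\xi,\gamma)$. We mark the variables before the limit by a subscript $\eta$. Testing against bounded continuous functions and using lower semicontinuity, we obtain:
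\begin{itemize}
\item[(i)] the conditional law of $\xi^*$ given $(\pi,\hat\xi)$ is $\pi$;
\item[(ii)] $\xi^*\sim P$ is independent of $\gamma$, and $\E[(\xi^*-\hat\xi)^2\mid\gamma]\le D$;
\item[(iii)] $\E\KL(\pi\|P)+\sigma_*^2\,\E\gamma_+/2\le R$, with the second term omitted if $\sigma_*=0$.
\end{itemize}

Call $\pi$ \emph{regular} if it has the form $P(d\xi)e^{h\xi-\gamma'\xi^2/2}/Z(h,\gamma')$ with finite parameters. Since $P$ has infinite support, $h$ and $\gamma'$ are then determined by $\pi$. We claim that almost surely either $\pi$ is regular with $\gamma'=\gamma$, or $\pi$ is carried by at most two atoms of $P$.

By the Borel--Cantelli lemma, (\ref{quad}) eventually holds for some polynomials $g_\eta$. By Fatou's lemma, $\KL(\pi_\eta\|P)$ is bounded along a random subsequence. Along it, the densities $d\pi_\eta/dP$ are uniformly integrable. If the coefficients of $g_\eta$ are bounded along a further subsequence, we get the first alternative.

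Otherwise, divide $g_\eta$ by the norm of its coefficient vector and pass to a limit $g_\infty\ne0$. On $\{g_\infty>0\}$ we have $e^{g_\eta}\to\infty$, so this set is $P$-null by (\ref{quad}) and Fatou's lemma. On $\{g_\infty<0\}$ the densities tend to zero in $P$-measure, and hence in $L^1(P)$. So $\pi$ is carried by the zeros of $g_\infty$. Since $\pi\ll P$ by (iii), the claim follows.

Define
\[
\mu_\gamma(dh)=\frac{\Pr(\pi\text{ is regular},\ h\in dh\mid\gamma)}{Z(h,\gamma)},
\]
with $\mu_{\pm\infty}=0$. When $\xi^*$ is not an atom of $P$, the law $\pi$ is almost surely regular and determines $\gamma$. On this event, compute the joint law of $(\gamma,\xi^*)$ once by (i) and once by (ii). The comparison shows that $\gamma$ is almost surely finite and that, for almost every $\gamma$,
\begin{equation}\label{laplace}
\int e^{h\xi}\mu_\gamma(dh)=e^{\gamma\xi^2/2}
\end{equation}
for almost every $\xi$ with respect to the non-atomic part of $P$.

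By (\ref{prior}), these $\xi$ form an uncountable set. Both sides of (\ref{laplace}) are analytic in the complex strip over the interior of its convex hull, so they agree on that strip. Uniqueness of Fourier transforms gives $\gamma\ge0$ and $\mu_\gamma=\mathcal N(0,\gamma)$.

The measure $Z(h,\gamma)\,\mathcal N(0,\gamma)(dh)$ is the law of $\gamma X+\sqrt\gamma Z$, and has mass one. So $\pi$ is almost surely regular. Given $\gamma$, it is distributed as the posterior in the scalar Gaussian channel. In particular,
\[
\E[\KL(\pi\|P)\mid\gamma]=I(\gamma),\qquad\E[\mathrm{Var}\,\pi\mid\gamma]=\mmse(\gamma).
\]
By (i) and (ii), $\mmse(\gamma)\le D$, so $\gamma\ge\gamma_D$ almost surely. Now (iii) gives $R\ge R_{\sigma_*}(D)$, a contradiction. \qed

\section{Derivation of Theorem \ref{main}(a)}

We may fix the random seed. Each listed output sequence $c$ then defines a rectangle
\[
A_c=\{\vm z\in\R^L:z_\mu\in A_{c\mu}\text{ for all }\mu\in S_c\},\qquad|S_c|\le\alpha N.
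\]
These rectangles are disjoint, because two sequences first differ at a step where the same question received different answers. Let $s(\vm\Phi)$ be the success probability of the cells $q_c=\mathbf 1_{A_c}$.

\subsection{Noisy measurements}

Let $\varepsilon$ and $\sigma>0$ be as in Theorem \ref{general}. We show that
\begin{equation}\label{rect}
\Pr\{s(\vm\Phi)\ge e^{-\varepsilon N/2}\}\to0 .
\end{equation}
With $\sigma_*=\sigma$, this proves Theorem \ref{main}(a) for all scalar protocols.

Divide $\R$ into bins of length $\delta=N^{-1/8}$, and replace each factor $\mathbf 1_{A_{c\mu}}$ by its average on each bin. This preserves (\ref{partition}). Set an average to zero if it is below $e^{-N^2}$ or if its bin is not contained in $[-N^{5/8},N^{5/8}]$. Round all other averages down to powers of $e^{-\delta}$. The resulting products $\tilde q_c$ come from a catalogue with
\[
\ln|\mathcal A_N|\le\alpha N\ln(L+1)+O(N^{7/4}\ln N)=o(N^2).
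\]
Let $\tilde s(\vm\Phi)$ be their success probability.

With probability tending to one, all rows have norm at most $2$. For large $C$, a union bound shows that $|\vm n_{S_c}|^2\le CN$ for all listed $c$, except with probability $e^{-N}$. Fix $\vm x^0$ with $|\vm x^0|^2\le(Q+1)N$, and consider a product of bins that meets the ball $|\vm z_{S_c}-\vm\Phi_{S_c}\vm x^0|^2\le\sigma^2CN$. It lies within the retained range, and the conditional density of $\vm z_{S_c}$ varies on it by a factor $e^{O(\delta N)}$. Summing over these products of bins and over $c$ gives
\[
s(\vm\Phi)\le e^{O(\delta N)}\big(\tilde s(\vm\Phi)+e^{NR-N^2}\big)+e^{-N}.
\]
Theorem \ref{general} now yields (\ref{rect}).

\subsection{Noiseless measurements}

Take $\varepsilon$ from Theorem \ref{general} with $\sigma_*=0$. We first show that few measurements fall close to their thresholds.

Write $P=\theta P_1+(1-\theta)P_2$, where $\theta>0$ and $P_1$ has a density bounded by $f_0$. With probability tending to one, at least $n=\lceil\theta N/2\rceil$ entries of $\vm x^0$ are drawn from $P_1$. Let $m=\lceil\varepsilon_1N\rceil$, where $\varepsilon_1=\min\{\theta,\varepsilon\}/8$.

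For an $m\times n$ submatrix $\Psi$ of $\vm\Phi$, $\det\Psi\Psi^{\rm T}$ is distributed as a product of $m$ independent variables $\chi_d^2/N$, each with $d\ge n/2$. For $l=\lfloor n/8\rfloor$,
\[
\E(\chi_d^2)^{-l}=\prod_{i=1}^l(d-2i)^{-1}\le(n/4)^{-l}.
\]
Markov's inequality gives $\Pr\{\det\Psi\Psi^{\rm T}\le(\theta/16)^m\}\le2^{-ml}$. There are at most $L^m2^N=e^{o(N^2)}$ submatrices, so with probability tending to one all of these determinants exceed $(\theta/16)^m$. By the Cauchy--Binet formula, each $\Psi$ then has an $m\times m$ minor of absolute value at least $2^{-N/2}(\theta/16)^{m/2}$.

Fix such a matrix, and condition on the set of entries drawn from $P_1$. Consider $m$ distinct rows with prescribed thresholds. Integrating over the entries belonging to the minor, we find that $|\vm a_\mu\cdot\vm x^0+\lambda_\mu|\le\delta$ holds for all of them with probability at most
\[
(2\delta f_0)^m\,2^{N/2}(16/\theta)^{m/2}.
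\]
There are at most $e^{NR}2^{\alpha N}$ choices of a listed sequence and $m$ of its rows. Fix $\delta>0$ small enough for the union bound to vanish. Then, outside an event of probability $o(1)$, every listed sequence has fewer than $m$ measurements within $\delta$ of their thresholds.

Now add artificial noise of variance $\sigma^2$. Each $A_{c\mu}$ is a half-line, so a signal as above stays in its listed rectangle with probability at least
\[
2^{-m}\big(1-H(\delta/\sigma)\big)^{\alpha N}\ge e^{-\varepsilon N/4},
\]
once $\sigma>0$ is small enough. The noiseless success probability given $\vm\Phi$ is therefore at most $o(1)+e^{\varepsilon N/4}s(\vm\Phi)$, where $s$ refers to the noisy measurements. Since $\varepsilon$ does not depend on $\sigma$, (\ref{rect}) completes the proof. \qed

\section{Proofs of the propositions}

\subsection{Proposition \ref{sharp}}

Let $h=\gamma_DX+\sqrt{\gamma_D}Z$ and $\hat X=f(h)=\E[X\mid h]$. The function $f$ is strictly increasing, so this test channel has information $I(\gamma_D)$ and distortion $D$.

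Suppose that it attains $R_{\rm Sh}(D)$. By convexity of $R_{\rm Sh}$, it minimizes $I(X;\hat X)+\beta\,\E(X-\hat X)^2$ for some $\beta\ge0$. By the Gibbs variational principle, its density with respect to the output law is $e^{-\beta(x-f(h))^2}$ times a function of $x$ \cite{Berger}. This density also equals $e^{hx-\gamma_Dx^2/2}/Z(h,\gamma_D)$. Comparing two values of $x$ shows that $h-2\beta f(h)$ is constant. Since $f=\partial_h\ln Z$, the function $\ln Z$ is quadratic in $h$, and so $P$ is Gaussian. This proves the first assertion.

For the second, choose $D'<D$ with $R_{\rm Sh}(D')<R$, and a small $\delta>0$. By Shannon's theorem, for large $n$ there are $\vm c_1,\dots,\vm c_k\in\R^n$, with $\ln(k+1)\le nR$, such that $\vm X\sim P^{\otimes n}$ satisfies
\[
\min_i|\vm X-\vm c_i|^2\le nD',\qquad|\vm X|^2\ge n(Q-\delta)
\]
with probability at least $1-\delta$. Test the linear inequalities $2\vm c_i\cdot\vm X-|\vm c_i|^2>\theta$ in order. Here $\theta>0$ is slightly below $n(Q-\delta-D')$ and is chosen so that ties have probability zero. Stop at the first positive answer and output that $\vm c_i$; output $\vm0$ if there is none. The mean squared error is at most $nQ-(1-\delta)\theta<nD$. Applied to successive blocks of $\vm x^0$, this procedure uses at most $kN/n$ comparisons and has at most $e^{NR}$ output sequences.

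It remains to realize the tests by Gaussian rows. Split the pool into equal groups, one for each test. In each group, take the row with the smallest angle to the desired direction, and rescale the threshold by the norm of that row. For any $\vartheta>0$, if $C$ is large, all these angles are below $\vartheta$ with probability tending to one. The orthogonal parts of the chosen rows are independent and uniformly oriented. Each contributes an error of mean square $O(\vartheta^2)$ to its normalized measurement when $|\vm x^0|^2\le(Q+1)N$.

Given $\vm x^0$, different blocks use independent rows. By the law of large numbers, the fraction of blocks whose outcome changes is arbitrarily small for small $\vartheta$, with probability tending to one. Since $\E X^2<\infty$, so is the extra distortion. \qed

\subsection{Proposition \ref{random}}

Let $F(u)=h_2(H(u))$, and define
\[
G(v)=\sup_{r\ge0}\Big\{I(r)-\frac{rv}2\Big\},\qquad h(v)=\E F\Big(\frac{\sqrt{Q-v}\,Z+\lambda}{\sqrt v}\Big),\qquad h(0)=0 .
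\]
Theorem 1 of \cite{Barbier} applies to an i.i.d.\ prior with finite third moment and a finite-valued output function that is almost everywhere continuous in $\vm a_\mu\cdot\vm x^0$. For finitely supported thresholds, take the pair $(y_\mu,\lambda_\mu)$ as output. That theorem then states that the conditional entropy of $\vm y$ given $(\vm\Phi,\vm\lambda)$, divided by $N$, tends to
\begin{equation}\label{RS}
e(\alpha)=\min_{0\le v\le Q}\{G(v)+\alpha h(v)\}.
\end{equation}
This extends to Gaussian thresholds by rounding. Indeed, changing each output with probability at most $\delta<1/2$ changes each side by at most $\alpha h_2(\delta)$. Successful storage implies $R\ge e(\alpha)$.

For Gaussian thresholds, $h(v)=\E F(U)$ with $U\sim\mathcal N(0,k^2)$ and $k^2=(Q+\sigma_\lambda^2)/v-1$. So $h$ is strictly increasing. For $0<v<Q$, Gaussian integration by parts gives
\[
h(v)-2vh'(v)=\E\big[F(U)+UF'(U)+F''(U)\big]=k^{-2}\,\E\big[U\big(UF(U)+F'(U)\big)\big].
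\]
Here $F'=-\varphi\,\ell$, where $\ell(u)=\ln(H(-u)/H(u))$. The function $\varphi/H$ is convex \cite{Sampford}. Thus $\ell'$ is even and convex, and $\ell$ is convex on $[0,\infty)$ with $\ell(0)=0$. For $u>0$ it follows that $F(u)=\int_u^\infty\varphi\,\ell\ge\varphi(u)\ell(u)/u$. The odd function $uF+F'$ is therefore nonnegative for $u>0$, and
\begin{equation}\label{hineq}
h(v)\ge2vh'(v).
\end{equation}

Now add fresh rows to reach a ratio $\alpha'>\alpha$. With probability tending to one, the squared distance of $\vm x^0$ from the line spanned by $\hat{\vm x}$ is at most $ND$. Reveal the normalized component of $\vm x^0$ along this line to a fixed precision, at a cost of $O(1)$ nats. Each new output then has conditional entropy at most $h(D)$, up to an error that vanishes as $N$ grows and the precision is refined. Hence
\[
e(\alpha')\le e(\alpha)+(\alpha'-\alpha)h(D).
\]
A minimizer $v$ of (\ref{RS}) at $\alpha'$ satisfies $e(\alpha')\ge e(\alpha)+(\alpha'-\alpha)h(v)$, so $v\le D$. Also $v>0$, because $G(0)=I(\infty)=\infty$ under (\ref{prior}).

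Let $\gamma\ge\gamma_D$ solve $\mmse(\gamma)=v$. Then $G(v)=I(\gamma)-\gamma v/2$ and $G'(v)=-\gamma/2$, so stationarity gives $\alpha'h'(v)=\gamma/2$. By (\ref{hineq}), $e(\alpha')\ge I(\gamma)+\gamma v/2$. Letting $\alpha'\downarrow\alpha$ proves the first inequality of the proposition. The second holds because the function being minimized is continuous, exceeds $I(\gamma_D)$ everywhere, and tends to infinity. \qed

\begin{thebibliography}{99}
\bibitem{CRT} Cand\`es E J, Romberg J and Tao T 2006 {\it IEEE Trans. Inf. Theory} {\bf 52} 489
\bibitem{Donoho} Donoho D L 2006 {\it IEEE Trans. Inf. Theory} {\bf 52} 1289
\bibitem{BB} Boufounos P T and Baraniuk R G 2008 {\it Proc. 42nd Conf. on Information Sciences and Systems} p 16
\bibitem{KSW} Knudson K, Saab R and Ward R 2014 One-bit compressive sensing with norm estimation, arXiv:1404.6853
\bibitem{XK} Xu Y and Kabashima Y 2016 Statistical mechanics analysis of thresholding 1-bit compressed sensing, arXiv:1605.01867
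\bibitem{Kamilov} Kamilov U S, Bourquard A, Amini A and Unser M 2012 {\it IEEE Signal Process. Lett.} {\bf 19} 607
\bibitem{Fang} Fang J, Shen Y and Li H 2013 One-bit quantization design and adaptive methods for compressed sensing, arXiv:1304.1969
\bibitem{BFNPW} Baraniuk R, Foucart S, Needell D, Plan Y and Wootters M 2014 Exponential decay of reconstruction error from binary measurements of sparse signals, arXiv:1407.8246
\bibitem{JLBB} Jacques L, Laska J N, Boufounos P T and Baraniuk R G 2013 {\it IEEE Trans. Inf. Theory} {\bf 59} 2082
\bibitem{GFR} Goyal V K, Fletcher A K and Rangan S 2008 {\it IEEE Signal Process. Mag.} {\bf 25}(2) 48
\bibitem{KREG} Kipnis A, Reeves G, Eldar Y C and Goldsmith A J 2017 Compressed sensing under optimal quantization {\it Proc. IEEE Int. Symp. on Information Theory}
\bibitem{BO} Baccelli F and O'Reilly E 2019 {\it Electron. J. Probab.} {\bf 24} no 138
\bibitem{Barbier} Barbier J, Krzakala F, Macris N, Miolane L and Zdeborov\'a L 2019 {\it Proc. Natl Acad. Sci.} {\bf 116} 5451 (arXiv:1708.03395)
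\bibitem{ZDJW} Zhang Y, Duchi J C, Jordan M I and Wainwright M J 2013 {\it Advances in Neural Information Processing Systems} {\bf 26}
\bibitem{BGMNW} Braverman M, Garg A, Ma T, Nguyen H L and Woodruff D P 2016 {\it Proc. 48th ACM Symp. on Theory of Computing}
\bibitem{Oohama} Oohama Y 1998 {\it IEEE Trans. Inf. Theory} {\bf 44} 1057
\bibitem{HLPS} Hadar U, Liu J, Polyanskiy Y and Shayevitz O 2019 Communication complexity of estimating correlations {\it Proc. 51st ACM Symp. on Theory of Computing}
\bibitem{BarnesOzgur} Barnes L P and \"Ozg\"ur A 2021 Fisher information and mutual information constraints {\it Proc. IEEE Int. Symp. on Information Theory}
\bibitem{MN} Marco D and Neuhoff D L 2006 {\it IEEE Trans. Inf. Theory} {\bf 52} 1689
\bibitem{VST} Venkataramanan R, Sarkar T and Tatikonda S 2014 {\it IEEE Trans. Inf. Theory} {\bf 60} 3265 (arXiv:1212.1707)
\bibitem{NW} No A and Weissman T 2016 {\it IEEE Trans. Inf. Theory} {\bf 62} 5484
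\bibitem{PVY} Plan Y, Vershynin R and Yudovina E 2017 {\it Inf. Inference} {\bf 6} 1
\bibitem{GSV} Guo D, Shamai S and Verd\'u S 2005 {\it IEEE Trans. Inf. Theory} {\bf 51} 1261; Guo D, Wu Y, Shamai S and Verd\'u S 2011 {\it IEEE Trans. Inf. Theory} {\bf 57} 2371
\bibitem{Mezard} M\'ezard M 1989 {\it J. Phys. A: Math. Gen.} {\bf 22} 2181
\bibitem{Eldan} Eldan R 2020 {\it Probab. Theory Relat. Fields} {\bf 176} 737
\bibitem{EAM} El Alaoui A and Montanari A 2022 {\it IEEE Trans. Inf. Theory} {\bf 68} 7423
\bibitem{Talagrand} Talagrand M 1996 {\it Geom. Funct. Anal.} {\bf 6} 587
\bibitem{DF} Diaconis P and Freedman D 1984 {\it Ann. Stat.} {\bf 12} 793
\bibitem{Berger} Berger T 1971 {\it Rate Distortion Theory} (Englewood Cliffs, NJ: Prentice-Hall)
\bibitem{Sampford} Sampford M R 1953 {\it Ann. Math. Stat.} {\bf 24} 130
\end{thebibliography}

\end{document}
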